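# Slope Change Detection with a One-Number Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Page's CUSUM detects a mean shift optimally while storing a single number. Likelihood ratio procedures for a slope change store one number for each candidate change-point in a window. We ask whether a single number suffices for a slope change, and what it costs. We introduce a CUSUM whose reference value is proportional to the square root of the statistic itself. It yields a multi-sensor mixture procedure that stores one number per sensor, has explicit bounds on its average run length (ARL) and delay, and is first-order optimal at the nominal slopes. We then find the price of this economy in continuous time. For a slope of size $\Delta$ and an ARL of $\gamma$, the minimax delay $D$ satisfies $\Delta^2D^3/6=\log\gamma+\frac16\log\log\gamma+O(1)$. Over all charts whose state is a one-dimensional diffusion, the best coefficient of $\log\log\gamma$ is $\frac29$, and the square-root CUSUM attains it. Two numbers restore the coefficient $\frac16$ under Pollak's criterion.

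## 1 Introduction

A sensor attached to an engine or a transformer has to process its readings as they arrive. For an abrupt shift in the mean this is easy: Page's CUSUM [1] updates one number and is exactly minimax [2]. Wear, however, sets in gradually. Cao, Xie and Gebraeel [3] model it as a change in slope at an unknown subset of sensors, and extend the mixture statistic of [4] to this model. Their procedures keep a weighted sum for each candidate change-point in a window, and the window must grow with the ARL.

The optimality theory for such changes has the same feature elsewhere. Yakir, Krieger and Pollak [5] prove first-order optimality of the CUSUM and Shiryaev–Roberts rules for a change in regression. Liang, Tartakovsky and Veeravalli [6] treat general non-stationary changes. They note that their CUSUM statistic has no recursion and therefore use a window; see also [7]. The recent predictive procedures of Huang, Lee and Xie [8] also keep a branch for each candidate. These results are of first order. Classical recursive charts have been evaluated under a linear trend [9, 10], and nonlinear charts have been proposed [11, 12]. We know of no result on how well the best one-number chart can do.

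In this paper we answer that question. The construction lets the CUSUM statistic serve as its own clock: its height indicates the age of the change, and hence the current mean. This clock is accurate enough for first-order optimality, but it is less accurate than the best estimate of the age. Our main result, Theorem 4, quantifies the resulting loss and shows that no other one-dimensional diffusion chart avoids it. At equal delay, the best such chart has an ARL shorter than the best possible by the factor $(\log\gamma)^{1/18+o(1)}$.

Several ingredients are borrowed. Fusing local recursive statistics through an exponential tail bound follows Mei [13], and proving such a bound by induction follows Kingman [14]. Averaging over the change-point is a standard route to lower bounds [15]. Our two-number procedure uses non-anticipating estimation, as in [16, 17].

Section 2 gives the model and Section 3 the procedure. Section 4 bounds its ARL and delay, and Section 5 contains the optimality results. Section 6 evaluates the bounds, and Section 7 lists what remains open. Proofs are in the appendices.

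## 2 Assumptions and formulation

There are $N$ sensors with known pre-change means and variances. After standardization, sensor $n$ reports
$$y_{n,t}=c_n(t-\kappa)^++\varepsilon_{n,t},\qquad t=1,2,\dots, \tag{1}$$
where the $\varepsilon_{n,t}$ are independent standard normal variables and the change-point $\kappa$ is unknown. The slope $c_n$ is positive on an unknown nonempty set $\mathcal A$ and zero elsewhere; Remark 2 treats unknown signs. Put $\Delta^2=\sum_nc_n^2$.

We write $\mathbb P_\kappa$ for the law of the data, $\mathbb P_\infty$ for the law without a change, and $\mathcal F_t$ for the history up to time $t$. For a nominal slope $\delta$, the log-likelihood ratio at sensor $n$ is
$$\ell_n(k,t,\delta)=\sum_{j=1}^{t-k}\big(\delta j\,y_{n,k+j}-\delta^2j^2/2\big).$$

Let $C(\gamma)$ be the class of stopping times with $\mathbb E_\infty T\ge\gamma$. The delays of Lorden and Pollak are
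$$\mathrm{ESM}(T)=\sup_k\operatorname{ess\,sup}\mathbb E_k\{(T-k)^+\mid\mathcal F_k\},\qquad \mathrm{SM}(T)=\sup_k\mathbb E_k\{T-k\mid T>k\},$$
and $\mathrm{SM}\le\mathrm{ESM}$. By [3, Theorem 3 and Lemma 2], as $\gamma\to\infty$,
$$\inf_{T\in C(\gamma)}\mathrm{SM}(T)\ge(1+o(1))\,(6\log\gamma/\Delta^2)^{1/3}. \tag{2}$$

## 3 Detection procedures

Page's recursion subtracts half the post-change mean from each observation. If a change of slope $\delta$ occurred $j$ steps ago, that amount is $\delta j/2$. Subtracting it would leave a statistic $Z\approx\delta j^2/4$. Thus the amount to subtract is about $\sqrt{\delta Z}$, which can be computed without knowing $j$.

Given nominal slopes $\delta_n>0$, define the *square-root CUSUM* at sensor $n$ by $Z_{n,0}=0$ and
$$Z_{n,t}=\big[F_{\delta_n}(Z_{n,t-1})+y_{n,t}\big]^+,\qquad F_\delta(z)=\big[(\sqrt z-\sqrt\delta/2)^+\big]^2. \tag{3}$$
To put it on the log-likelihood scale, let
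$$V_\delta(z)=\max_{\tau\ge0}\{\delta\tau z-\delta^2p(\tau)\},\qquad p(\tau)=\frac{(\tau+1)^3-1}{12}. \tag{4}$$
Explicitly, $V_\delta(z)=\frac43\sqrt\delta\,z^{3/2}-\delta z+\delta^2/12$ for $z\ge\delta/4$, and $V_\delta(z)=0$ otherwise. For a guess $p_0\in(0,1]$ of the affected fraction, the mixture procedure is
$$T_{\rm sq}=\inf\Big\{t:\sum_{n=1}^N\log\big(1-p_0+p_0\exp V_{\delta_n}(Z_{n,t})\big)\ge b\Big\},\qquad b>0. \tag{5}$$

**Remark 1 (Relation to matched filtering).** Since $F_\delta$ is convex and nondecreasing, $Z_{n,t}$ is a maximum of affine functions of the data. The triangular filters of [3] are among them, for all window lengths. The recursion is possible because the maximum runs over a larger family of filters.

## 4 Theoretical properties of the detection procedures

The local statistic nearly dominates every slope likelihood ratio. Yet it obeys the same null tail bound as a single one.

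**Lemma 1 (Local statistic).** *For all $0\le k<t$ and all data,*
$$V_{\delta_n}(Z_{n,t})\ge\ell_n(k,t,\delta_n)-\delta_n^2(t-k)/12 .$$
*Moreover, $\mathbb P_\infty\{V_{\delta_n}(Z_{n,t})\ge v\}\le e^{-v}$ for all $t$ and $v$.*

**Average run length.** Let $E_1,\dots,E_N$ be independent standard exponential variables, and put
$$\pi(b)=\mathbb P\Big\{\sum_n\log(1-p_0+p_0e^{E_n})\ge b\Big\}\le e^{-b}\sum_{i=0}^{N-1}b^i/i!\,.$$

**Theorem 1 (ARL of $T_{\rm sq}$).** *For all nominal slopes, $\mathbb E_\infty T_{\rm sq}\ge1/\pi(b)$.*

**Expected detection delay.** The first bound below holds for every threshold and for arbitrarily weak slopes. The second allows the nominal slopes to be wrong.

**Theorem 2 (Delay of $T_{\rm sq}$).**

(i) *Suppose $c_n=\delta_n$ on $\mathcal A$. With $b'=b-|\mathcal A|\log p_0$ and $D=(6b'/\Delta^2)^{1/3}$,*
$$\mathrm{ESM}(T_{\rm sq})\le D+2+2\sqrt{D/b'}.$$

(ii) *In general, for $n\in\mathcal A$ define $\theta_n>0$ by $\theta_n(\theta_n+1)/2=c_n/\delta_n$, and put $\eta_n=4\theta_n/(1+\theta_n)^2$. As $b\to\infty$ with the other parameters fixed,*
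$$\mathrm{ESM}(T_{\rm sq})\le(1+o(1))\Big(6b\Big/\sum_{n\in\mathcal A}\eta_nc_n^2\Big)^{1/3}.$$

By Theorem 1, a threshold $b\sim\log\gamma$ places $T_{\rm sq}$ in $C(\gamma)$. At the nominal slopes it therefore attains (2) for every $\mathcal A$.

**Remark 2 (Unknown sizes and signs).** Each sensor may run $R$ copies of (3), on $\pm y_{n,t}$ and with different nominal slopes, and report the largest value of $V$. A union bound gives an ARL of at least $1/(2R^N\pi(b))$. Theorem 2(ii) applies with the best copy at each sensor. Thus the memory needed for a given efficiency depends on the range of slopes and not on $\gamma$.

## 5 Optimality

**Setup.** In discrete time an entire history can be encoded in the digits of one real number, so a lower bound needs some regularity. We obtain it from continuity of paths, in the continuous-time form of (1):
$$dX_t=\mathbf c\,(t-\kappa)^+dt+dW_t. \tag{6}$$
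Here $W$ is an $N$-dimensional Brownian motion and $\mathbf c$ is known, with $|\mathbf c|=\Delta$. Lower bounds for this model also apply when $\mathbf c$ is unknown.

By Brownian scaling we take $\Delta=1$. For general $\Delta$, multiply every ARL and every delay by $\Delta^{2/3}$ before applying the results. Put
$$\bar X=\mathbf c\cdot X,\qquad L=\log\gamma,\qquad M=\log\log\gamma .$$
Below, $\mathrm D(T)$ denotes either $\mathrm{SM}(T)$ or $\mathrm{ESM}(T)$, and $\gamma\to\infty$.

**Unrestricted memory.** We first need a benchmark finer than (2).

**Theorem 3 (Minimax delay).** *In model (6),*
$$\inf_{T\in C(\gamma)}\mathrm D(T)^3/6=L+\tfrac16M+O(1).$$

**One number.** A *scalar chart* is a continuous adapted process $Z$ with values in an interval $J$ that satisfies
$$dZ_t=\sigma(Z_t)\cdot dX_t+a(Z_t)\,dt, \tag{7}$$
where $\sigma:J\to\mathbb R^N\setminus\{0\}$ and $a:J\to\mathbb R$ are continuous. Each endpoint that belongs to $J$ is either instantaneously reflecting or an alarm point, and there is at least one alarm point. The chart stops on reaching an alarm point.

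The interval, the coefficients and $Z_0$ may depend on $\gamma$ in any way. The class contains Page's CUSUM, one- and two-sided EWMA charts, and the mean-shift Shiryaev–Roberts rule with a positive initial value. Let $C_1(\gamma)$ be the set of stopping times in $C(\gamma)$ that arise from scalar charts.

The continuous form of (3) is the scalar chart
$$dZ_t=d\bar X_t-\sqrt{Z_t}\,dt+dK_t,\quad Z_0=0,\qquad T_{\rm one}=\inf\{t:Z_t\ge h\}, \tag{8}$$
where $K$ reflects $Z$ at zero. Choose $h$ so that $\mathbb E_\infty T_{\rm one}=\gamma$; formula (C.1) gives this ARL exactly.

**Theorem 4 (Price of a one-number memory).** *In model (6),*
$$\inf_{T\in C_1(\gamma)}\mathrm D(T)^3/6=L+\big(\tfrac29+o(1)\big)M .$$
*The square-root CUSUM attains this value: $\mathrm{ESM}(T_{\rm one})^3/6\le L+\frac29M+O(1)$.*

**Remark 3 (Origin of the constants).** Suppose the change has age $t$. Estimating $t$ from the plain sum of the data gives an error variance of about $1/t$. Reading it from the log-likelihood ratio gives about $4/(3t)$. Evidence is lost at a rate equal to half the squared error. Over a delay of order $L^{1/3}$, the losses add up to $M/6$ and $2M/9$. The lower bound shows that a nearly optimal scalar chart must spend its one number on the log-likelihood ratio, and so is left with the poorer clock.

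**Two numbers.** A separate clock removes the loss. Let $Y$ be an ordinary CUSUM, and let it set the tuning of a second CUSUM $S$:
$$dY_t=d\bar X_t-dt+dK_t,\qquad m_t=1+\sqrt{2Y_t},\qquad dS_t=m_t\,d\bar X_t-\tfrac12m_t^2\,dt+dK'_t. \tag{9}$$
Both start at zero and are reflected there. Let $T_{\rm two}=\inf\{t:S_t\ge b\}$.

**Theorem 5 (Optimality of $T_{\rm two}$).** *If $b\ge8$ and $e^b-b-1=48\gamma$, then $T_{\rm two}\in C(\gamma)$ and*
$$\mathrm{SM}(T_{\rm two})^3/6=L+\tfrac16M+O(1).$$

## 6 Numerical examples

The following numbers are evaluations of the bounds above, not simulations. Take $N=1$, $p_0=1$, $c_1=\delta_1=0.05$ and $b=\log5000$. Theorems 1 and 2 guarantee an ARL of at least $5000$ and a worst-case delay below $33$.

Theorem 2(ii) shows that tuning is not delicate. The last row of the table bounds the asymptotic ratio of the delay to the optimal delay.

| $c/\delta$ | $5/32$ | $3/8$ | $1$ | $3$ | $10$ |
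|---|---|---|---|---|---|
| $\eta$ | $16/25$ | $8/9$ | $1$ | $8/9$ | $16/25$ |
| $\eta^{-1/3}$ | $1.16$ | $1.04$ | $1$ | $1.04$ | $1.16$ |

## 7 Discussion: other criteria and other shapes

Theorem 5 concerns Pollak's criterion only. An unusual pre-change history can leave $Y$ large and $S$ small, and we do not know whether two numbers attain the coefficient $\frac16$ under Lorden's criterion. The second-order constants for unknown slopes are also not determined here.

For a mean growing like $t^\alpha$ with $\alpha>\frac12$, the reasoning of Remark 3 suggests that the gap $\frac29-\frac16=\frac1{18}$ becomes $1/(2(2\alpha+1)^2)$. We have proved this only for $\alpha=1$.

## Appendix A. Proofs for the ARL and the delay

**Proof of Lemma 1.** We drop the sensor index. Elementary maximization gives
$$F(z)=\max_{0\le\rho<1}\Big\{\rho z-\frac\delta4\,\frac\rho{1-\rho}\Big\}. \tag{A.1}$$
Taking $\rho=(j-1)/j$ yields
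$$jZ_{k+j}\ge(j-1)Z_{k+j-1}+jy_{k+j}-\delta j(j-1)/4.$$
Summing over $j\le\tau=t-k$ gives $\sum_jjy_{k+j}\le\tau Z_t+\delta(\tau^3-\tau)/12$. Hence
$$\ell(k,t,\delta)\le\delta\tau Z_t-\delta^2p(\tau)+\delta^2\tau/12,$$
which proves the first claim.

For the second, we show that for $\tau>0$ and $z\ge0$,
$$V(z)\ge\delta\tau F(z)+\delta^2\tau^2/2-\delta^2p(\tau). \tag{A.2}$$
Let $\rho$ attain (A.1), and put $d=(1-\rho)\tau\in(0,\tau]$. Using $\tau-d$ in (4) gives
$$V(z)\ge\delta\tau F(z)+\delta^2\big[\tau(\tau-d)/(4d)-p(\tau-d)\big].$$
Now (A.2) follows from
$$4[p(\tau)-p(\tau-d)]+\frac{\tau(\tau-d)}d-2\tau^2=\frac{\tau(\tau-d)(d-1)^2}d+d\Big(1-d+\frac{d^2}3\Big)\ge0 .$$

We argue by induction on $t$. The cases $t=0$ and $v\le0$ are trivial. For $v>0$, choose $z$ with $V(z)=v$, and let $\tau>0$ attain (4) at $z$. If $V(Z_t)\ge v$, then $F(Z_{t-1})\ge z-y_t$. By (A.2) this implies
$$V(Z_{t-1})\ge v-\delta\tau y_t+\delta^2\tau^2/2 .$$
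Since $y_t$ is independent of $Z_{t-1}$, this event has probability at most $\mathbb E_\infty e^{-v+\delta\tau y_t-\delta^2\tau^2/2}=e^{-v}$. ∎

**Proof of Theorem 1.** By Lemma 1 and independence across sensors, the statistic in (5) is at least $b$ at a given time with probability at most $\pi(b)$. It is a nondecreasing function of each observation. Decreasing events of independent variables are positively correlated [18], so $\mathbb P_\infty\{T_{\rm sq}>t\}\ge(1-\pi(b))^t$. Sum over $t\ge0$. ∎

**Proof of Theorem 2.** Each summand in (5) is at least $\max\{0,V_{\delta_n}(Z_{n,t})+\log p_0\}$.

(i) By Lemma 1, $(T_{\rm sq}-\kappa)^+\le\nu:=\min\{j:\xi_1+\dots+\xi_j\ge b'\}$. Here the $\xi_i\sim\mathcal N(\mu_i,\Delta^2i^2)$ are independent of each other and of $\mathcal F_\kappa$, and $\mu_i=\Delta^2(i^2/2-1/12)>0$. All moments of $\nu$ are finite.

For $r>0$ we have $\mathbb E\{\xi_j-r\mid\xi_j\ge r\}\le\mu_j+\Delta j$. For $r<\mu_j$ this follows by conditioning on $\xi_j\ge\mu_j$ instead. For $r\ge\mu_j$ it follows from the decreasing mean residual life of the normal law. This bounds the overshoot, so Wald's identity gives
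$$\mathbb E\sum_{i<\nu}\mu_i\le b'+\Delta\,\mathbb E\nu.$$
Since $\sum_{i\le j}\mu_i\ge\Delta^2j^3/6$, Jensen's inequality shows that $x=\mathbb E\nu-1$ satisfies $x^3\le D^3+6(x+1)/\Delta$. If $x\ge\max(D,1)$, then
$$3xD(x-D)\le x^3-D^3\le12x/\Delta,$$
so $x-D\le4/(\Delta D)\le2\sqrt{D/b'}$. Otherwise $\mathbb E\nu\le D+2$.

(ii) Fix an affected sensor and count time from $\kappa$. Put $\alpha=\delta\theta^2/4$, so that $2\alpha+\sqrt{\delta\alpha}=c$. Let $w_j$ be the partial sums of the noise. We claim that
$$Z_j\ge\alpha j^2-2\max_{i\le j}|w_i|.$$
Let $i\le j$ be the last index with $Z_i\ge\alpha i^2$, and put $Z'_l=\min(Z_l,\alpha l^2)$. The function $F$ is nondecreasing and $F(z)\ge z-\sqrt{\delta z}$. So, for $i\le l<j$,
$$Z'_{l+1}\ge Z'_l-\sqrt{\delta\alpha}\,l+c(l+1)+\varepsilon_{l+1}\ge Z'_l+\alpha(2l+1)+\varepsilon_{l+1}.$$
Summing proves the claim.

Now $V(\alpha j^2)\sim\delta^2\theta^3j^3/6=\eta c^2j^3/6$. Fix $\epsilon>0$ and let $b$ be large. For all $j\ge(1+\epsilon)(6b/\sum\eta_nc_n^2)^{1/3}$, the Gaussian maximal inequality gives $\mathbb P_\kappa\{T_{\rm sq}-\kappa>j\mid\mathcal F_\kappa\}\le Ce^{-j^3/C}$, with $C$ independent of $b$, $j$ and $\kappa$. Sum over $j$. ∎

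## Appendix B. Proof of Theorem 3: unrestricted memory

From now on $\gamma$ is large, $C$ denotes absolute constants, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Put $\bar W=\mathbf c\cdot W$ and
$$\lambda_{k,t}=\int_0^t(s-k)^+d\bar X_s-[(t-k)^+]^3/6 .$$

Let $\gamma\le\mathbb E_\infty T<\infty$ and $\mathrm{SM}(T)<\infty$. Draw $k$ from the density $\mathbb P_\infty\{T>k\}/\mathbb E_\infty T$. Let $Q$ be the joint law when the data are then drawn from $\mathbb P_k(\cdot\mid T>k)$. Let $Q_\infty$ be the joint law when they are drawn from $\mathbb P_\infty(\cdot\mid T>k)$.

Count time from $k$, and put $\tau=T-k$ and $\lambda_t=\lambda_{k,k+t}$. Then $\mathbb E_Q\tau\le\mathrm{SM}(T)$, and $e^{\lambda_t}$ is the density process of $Q$ with respect to $Q_\infty$. Under $Q$,
$$\lambda_t=u+\sqrt2B_u,\qquad u=t^3/6,$$
where $B$ is a Brownian motion independent of $k$ and $\mathcal F_k$. Finally, for $f\ge0$,
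$$\mathbb E_{Q_\infty}f(\tau)=\frac{\mathbb E_\infty\int_0^Tf(T-k)\,dk}{\mathbb E_\infty T}\le\frac1\gamma\int_0^\infty f(t)\,dt. \tag{B.1}$$

**Lemma 2 (From evidence to delay).** *For $x\ge1$,*
$$(\mathbb E_Q\tau)^3/6\ge x-30-6\,\mathbb E_Q(x-\lambda_\tau)^+.$$

*Proof.* Let $I$ be the first $u$ with $u+\sqrt2B_u=x$. It has mean $x$ and variance $2x$. Put $I'=I\wedge(\tau^3/6)$. By Wald's identity,
$$\mathbb E_Q(I-I')\le\rho:=\mathbb E_Q(x-\lambda_\tau)^+.$$
The inequality $r^{1/3}\ge1+(r-1)/3-(r-1)^2$, valid for $r\ge0$, gives $\mathbb E_QI^{1/3}\ge x^{1/3}(1-2/x)$. Also
$$I^{1/3}-I'^{1/3}\le2x^{-2/3}(I-I')+x^{1/3}\mathbf 1\{I<x/2\},$$
and $Q\{I<x/2\}\le8/x$. Hence $6^{-1/3}\mathbb E_Q\tau\ge x^{1/3}\big(1-(10+2\rho)/x\big)$. Cube and apply Bernoulli's inequality. ∎

**Lemma 3 (Evidence at the alarm).** *For $x=L+M/6$, we have $\mathbb E_Q(x-\lambda_\tau)^+\le C$.*

*Proof.* For $j\ge1$ let $A_j=\{j\le x-\lambda_\tau<j+1\}$, and put $U=\tau^3/6$. The condition $|U-x|\le4j\sqrt x$ confines $\tau$ to an interval of length at most $Cjx^{-1/6}$. By change of measure and (B.1),
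$$Q\{A_j,\ |U-x|\le4j\sqrt x\}\le e^{x-j}\,Cjx^{-1/6}/\gamma\le Cje^{-j}.$$

On the rest of $A_j$ we have $\sqrt2|B_U|\ge|U-x|/2$. Let $r=2^i\cdot4j\sqrt x$ with $i\ge0$. If $r<|U-x|\le2r$, then $\sup_{u\le x+2r}|B_u|\ge r/\sqrt8$. By Doob's inequality for sixth moments, this has probability at most $C(x+2r)^3/r^6\le C(2^ij)^{-3}$. Thus $Q(A_j)\le Cj^{-3}$, and $\sum_j(j+1)Q(A_j)\le C$. ∎

**Lower bound.** Lemmas 2 and 3 give $\mathrm{SM}(T)^3/6\ge L+M/6-C$. If $\mathbb E_\infty T=\infty$, apply this to $T\wedge n$, whose delay is no larger, and let $n\to\infty$. This shows that an infinite ARL forces $\mathrm{SM}(T)=\infty$.

**Upper bound.** Let $T$ be the first time that the Shiryaev–Roberts statistic $R_t=\int_0^te^{\lambda_{k,t}}dk$ reaches $\gamma$. Since $R_t-t$ is a $\mathbb P_\infty$-martingale, $T\in C(\gamma)$. Discarding the candidates $k<\kappa$ shows that $\mathrm{ESM}(T)\le\mathbb E_0T$.

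Put $\epsilon=L^{-1/6}$ and $\bar\lambda_t=\epsilon^{-1}\int_0^\epsilon\lambda_{k,t}\,dk$. By Jensen's inequality,
$$T\le\nu:=\inf\{t\ge\epsilon:\bar\lambda_t\ge L+M/6\}.$$
Under $\mathbb P_0$ the drift of $\bar\lambda$ is at least $(t^2-\epsilon^2)/2$. So for $n\ge1$, $D=\mathbb E_0(\nu\wedge n)$ satisfies
$$D^3/6-\epsilon^2D/2\le L+M/6+\mathbb E_0\bar\lambda_\epsilon^+ .$$
The last term is bounded. Hence $D\le CL^{1/3}$ and $\epsilon^2D\le C$. Let $n\to\infty$. ∎

## Appendix C. Proof of Theorem 4: scalar charts

### C.1 The upper bound

Write $T=T_{\rm one}$, $V(z)=\frac43z^{3/2}=\max_{t\ge0}(tz-t^3/12)$ and $b=V(h)$. Solving $\frac12f''-\sqrt z f'=1$ with $f'(0)=0$ gives
$$\mathbb E_\infty T=2\int_0^h\!\!\int_0^ze^{V(z)-V(y)}\,dy\,dz\asymp e^bb^{-1/3}. \tag{C.1}$$
Thus $b=L+M/3+O(1)$. The drift in (8) is continuous and nonincreasing, so solutions are pathwise unique and are ordered by their initial values. Hence $\mathrm{ESM}(T)=\mathbb E_0T$, and we work under $\mathbb P_0$.

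Put $d_t=\sqrt{Z_t}-t/2$ and $Y_t=Z_t-t^2/4=td_t+d_t^2$. Then $dY_t=d\bar W_t-d_t\,dt+dK_t$. Here $d_t$ has the sign of $Y_t$, and $K$ grows only when $Y_t\le0$. Looking back to the last zero of $Y$ gives
$$|Y_t|\le2\sup_{s\le t}|\bar W_s|.$$
Since $d_t^2\le\min(|Y_t|,4Y_t^2/t^2)$, we obtain $\|d_t^2\|_2\le C/(1+t)$.

The product rule gives the identity
$$tZ_t-t^3/12=\lambda_{0,t}+A_t,\qquad A_t=\int_0^td_s^2\,ds+\int_0^ts\,dK_s. \tag{C.2}$$
For $t\le T$ the left side is at most $b$. In particular, $T$ is at most the first passage time of $\lambda_{0,t}$ over $b$, and Wald's identity applies. It gives
$$\mathbb E_0T^3/6\le b-\mathbb E_0A_T. \tag{C.3}$$

It remains to bound $\mathbb E_0A_T$ from below. With $\omega_t=\int_0^ts\,d\bar W_s$, (C.2) reads $tY_t=\omega_t+A_t$. At any zero of $Z$, therefore, $A$ is at most $\zeta=\sup_s(-\omega_s-s^3/4)$, which is exponentially distributed. Hence $\int_0^ts\,dK_s\le\zeta$ and $\|A_t\|_2\le C\log(2+t)$.

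Now $d_t=\omega_t/t^2+A_t/t^2-d_t^2/t$ and $\mathbb E_0\omega_t^2=t^3/3$. So
$$\mathbb E_0d_t^2\ge\frac1{3t}-\frac C{t^2},\qquad t\ge1 .$$
Let $t_0=\sqrt h\asymp b^{1/3}$. The event $T\le t_0$ forces $Y_T\ge3t_0^2/4$, so it has probability at most $Ct_0^{-3}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_0A_T\ge\int_1^{t_0}\big(\mathbb E_0d_t^2-Ct^{-1}t_0^{-3/2}\big)dt\ge\tfrac19\log b-C .$$
Together with (C.3) and Jensen's inequality, this gives $(\mathbb E_0T)^3/6\le L+\frac29M+C$. ∎

### C.2 The log-likelihood ratio as a clock

Put $u_1=M^8$, $u_2=L/4$ and $t_i=(6u_i)^{1/3}$. The next lemma bounds how well any function of an approximate log-likelihood ratio can track the age of the change. The function need not be regular.

**Lemma 4 (Clock error).** *Let $\lambda_t=t^3/6+\int_0^ts\,d\bar W_s$. Let $e$ be a progressively measurable $\mathbb R^N$-valued process with $q_t:=\int_0^t|e_s|^2ds\le3M$ for all $t$. Put*
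$$G_t=\int_0^te_s\cdot dW_s+q_t/2,\qquad S_t=\lambda_t+t/L-G_t .$$
*For each $\epsilon>0$, uniformly over such $e$ and over Borel functions $f$,*
$$\mathbb P\Big\{\int_{t_1}^{t_2}(f(S_t)-t)^2dt\ge\big(\tfrac49-\epsilon\big)M\Big\}\to1 .$$

*Proof.* Use $u=t^3/6$ as time, write $S(u)$ for $S_t$, and write $\lambda_t=u+\sqrt2B_u$. Put $\xi(u)=\sqrt2B_u/(3\sqrt u)$. As a function of $\log u$, this is a stationary Ornstein–Uhlenbeck process, with covariance $\frac29e^{-|s|/2}$ at lag $s$.

*Step 1: averaging.* Let $\chi$ be Borel with $|\chi|\le\chi^*$, and put $H(u)=\int_0^u[\chi(S(v))-\chi(v)]\,dv$. We claim that
$$\|H(u)\|_2\le C\chi^*\sqrt{uM},\qquad u_1\le u\le u_2. \tag{C.4}$$
Define $\Gamma$ by $\Gamma(0)=0$ and $\Gamma'(s)=\int_{-\infty}^se^{y-s}\chi(y)\,dy$. Then $|\Gamma'|\le\chi^*$, and $\chi-\Gamma'$ is a version of $\Gamma''$. Itô's formula holds with this version, by the Itô–Tanaka and occupation formulas [20, Ch. VI]. We have
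$$dS_t=(1/L+t^2/2-|e_t|^2/2)\,dt+(t\mathbf c-e_t)\cdot dW_t,$$
and so
$$\Gamma(S_t)=\int_0^u\chi(S(v))\,dv+\int_0^t\Gamma'(S_s)(s\mathbf c-e_s)\cdot dW_s+O(\chi^*)\int_0^t\big(1/L+s|e_s|+|e_s|^2\big)ds .$$
The last two terms have $L^2$ norm at most $C\chi^*\sqrt{uM}$. So does $\Gamma(S(u))-\Gamma(u)$, because $\|S(u)-u\|_2\le C(\sqrt u+M)$. Finally,
$$\Big|\Gamma(u)-\int_0^u\chi(v)\,dv\Big|=|\Gamma'(0)-\Gamma'(u)|\le2\chi^*.$$
This proves (C.4).

The process $H$ is adapted and absolutely continuous. Integration by parts over $[u_1,u_2]$ gives
$$\int\frac{dH}u=\Big[\frac Hu\Big]+\int\frac H{u^2}\,du,\qquad 
\int\frac{B\,dH}{u^{3/2}}=\Big[\frac{BH}{u^{3/2}}\Big]+\frac32\int\frac{BH}{u^{5/2}}\,du-\int\frac{H\,dB}{u^{3/2}} .$$
By (C.4), the Cauchy–Schwarz inequality and the Itô isometry,
$$\Big\|\int_{u_1}^{u_2}\frac{dH}u\Big\|_1+\Big\|\int_{u_1}^{u_2}\xi\,\frac{dH}u\Big\|_1\le C\chi^*\sqrt{M/u_1}. \tag{C.5}$$

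*Step 2: linearization.* For $s>0$ put $g_0(s)=\sqrt s\,\big(f(s)/(6s)^{1/3}-1\big)$. Let $g$ be $g_0$ truncated to $[-M,M]$, with $g(s)=0$ for $s\le0$.

With probability tending to one, $|\xi|\le M/2$ on $[u_1,u_2]$ and $\sup_t|G_t|\le2M$. On this event, $r=S(u)/u$ equals $1+3\xi/\sqrt u+O(M/u)$. Moreover,
$$\sqrt u\,\big(f(S)/t-1\big)=r^{-1/6}\big(g_0(S)+\xi'\big),\qquad \xi'=\sqrt u\,(r^{1/2}-r^{1/6})=\xi+O(M^2/\sqrt u).$$
Since $|\xi'|\le M$, we have $|g_0(S)+\xi'|\ge|g(S)+\xi'|$. The square of the left side is therefore at least $(g(S)+\xi)^2-CM^3/\sqrt u$. As $du=t^2dt/2$,
$$\frac12\int_{t_1}^{t_2}(f(S_t)-t)^2dt\ge\int_{u_1}^{u_2}\big(g(S(u))+\xi(u)\big)^2\frac{du}u-\frac CM .$$

*Step 3: projection.* Apply (C.5) with $\chi=g^2$ and with $\chi=g$. It shows that replacing $g(S(u))$ by the nonrandom function $g(u)$ changes the last integral by $o(1)$ in probability.

Let $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ refer to $L^2([u_1,u_2],du/u)$. Let $\hat g$ be a nonrandom unit vector whose span contains $g$. Then
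$$\|g+\xi\|_*^2\ge\|\xi\|_*^2-\langle\xi,\hat g\rangle_*^2 .$$
The covariance of $\xi$ is integrable in the lag, so $\mathbb E\langle\xi,\hat g\rangle_*^2\le C$. The variable $\|\xi\|_*^2$ has mean $\frac29\log(u_2/u_1)\sim\frac29M$ and variance $O(M)$. Chebyshev's inequality completes the proof. ∎

### C.3 The lower bound

Let $T\in C_1(\gamma)$. We may assume $\mathrm{SM}(T)<\infty$. Then $\mathbb E_\infty T<\infty$, and we use $Q$, $Q_\infty$, $\tau$ and $\lambda_t$ from Appendix B.

Put $\beta=1/L$ and $\psi(z)=\mathbb E_\infty\{e^{-\beta T}\mid Z_0=z\}$. We use the standard description of this function for a regular one-dimensional diffusion [19, §4.6]. It is positive and $C^2$, and it solves
$$\tfrac12|\sigma|^2\psi''+a\psi'=\beta\psi.$$
It equals $1$ at alarm points, and $\psi'=0$ at a reflecting endpoint. Wherever $\psi'=0$, the equation gives $\psi''>0$. Hence $J$ splits into at most two *branches* on which $\psi$ is strictly monotone. If there are two, they meet at the minimum of $\psi$.

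For $t\le\tau$ define
$$S_t=\log\frac{\psi(Z_{k+t})}{\psi(Z_k)},\qquad m_t=\frac{\sigma\psi'}{\psi}(Z_{k+t}),\qquad e_t=t\mathbf c-m_t .$$
Define $q$ and $G$ from $e$ as in Lemma 4, for now without the bound on $q$. Itô's formula gives $dS_t=\beta\,dt+m_t\cdot dX_{k+t}-\frac12|m_t|^2dt$. Under $Q$ this says
$$\lambda_t=S_t-\beta t+G_t,\qquad t\le\tau. \tag{C.6}$$

Fix $\epsilon\in(0,0.01)$. Each of the following events has $Q$-probability tending to one, uniformly over charts.

(a) $S_\tau\ge L-(1+\epsilon)M$.

(b) $|G_t-q_t/2|\le\epsilon(q_t+M)$ for all $t\le\tau$.

(c) $\lambda_t\ge t^3/12$ for all $t\ge t_1$, and $\lambda_t\le L/2$ for all $t\le t_2$.

(d) Either $\tau\le t_1$ or $G_{t_1}\ge(1-\epsilon)M$.

For (a), note that $e^{-S_\tau}=\psi(Z_k)$. By the Markov property and (B.1),
$$\mathbb E_Q\psi(Z_k)=\mathbb E_{Q_\infty}e^{-\beta\tau}\le L/\gamma,$$
and Markov's inequality applies. The exponential martingale inequality bounds the probability that (b) fails by $2e^{-2\epsilon^2M}$. Statement (c) is the law of large numbers for $B$.

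For (d), put $S^\circ=S_{t_1\wedge\tau}$. Under $Q_\infty$, the process $e^{S_t-\beta t}$ stopped at $\tau$ is a positive local martingale. Hence $\mathbb E_{Q_\infty}e^{S^\circ}\le e^{\beta t_1}$.

Let $\varphi(s)=-\mathbb E_\infty\log\psi(Z_{s\wedge T})$. Jensen's inequality gives $0\le\varphi(s)\le\beta\,\mathbb E_\infty(T-s)^+$, which tends to zero as $s\to\infty$. The positive part of $S^\circ$ is integrable, so
$$\mathbb E_\infty T\cdot\mathbb E_{Q_\infty}S^\circ=\lim_{n\to\infty}\int_0^n[\varphi(k)-\varphi(k+t_1)]\,dk=\int_0^{t_1}\varphi(s)\,ds\ge0 .$$
We have $e^s-1-s\ge0$ for all $s$, and $e^s\le4(e^s-1-s)$ for $s\ge1$. Therefore
$$\mathbb E_{Q_\infty}\{e^{S^\circ};S^\circ\ge1\}\le4(e^{\beta t_1}-1)\le8t_1/L .$$
Suppose (d) fails and $\lambda_{t_1}\ge u_1/2$. Then (C.6) gives $\lambda_{t_1}\le S^\circ+(1-\epsilon)M$, and in particular $S^\circ\ge1$. By change of measure, this event has $Q$-probability at most $L^{1-\epsilon}\cdot8t_1/L\to0$. With (c), this proves (d).

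Now suppose that (a)–(d) hold and that $\lambda_\tau\le L+M/4$. By (c), $\beta\tau\le1$. By (a) and (C.6), $G_\tau\le(\frac54+\epsilon)M+1$. Then (b) gives
$$q_\tau<3M,\qquad |G_t-q_t/2|\le4\epsilon M\quad\text{for all }t\le\tau. \tag{C.7}$$
Consequently $\lambda_\tau\ge L-2M$, and (c) gives $\tau>t_2$.

On $[t_1,t_2]$ we have $S_t\ge u_1/2-2M>0$. Since $S_t\le0$ whenever the chart is at the minimum of $\psi$, the chart stays on one branch during this period. On each branch $\mathbf c\cdot m_t=f(S_t)$, for a Borel function $f$ determined by the branch and by $Z_k$.

Apply Lemma 4 to each of these two functions, conditionally on $k$ and $\mathcal F_k$. In doing so, set $e$ to zero after $\tau$ or after $q$ reaches $3M$; by (C.7) this changes nothing before $\tau$ on the present event. Since $|e_t|\ge|t-\mathbf c\cdot m_t|$, we conclude that, outside an event of vanishing probability,
$$q_\tau-q_{t_1}\ge\big(\tfrac49-\epsilon\big)M .$$
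By (d) and (C.7), $G_\tau\ge(1+\frac29-10\epsilon)M$. By (a) and (C.6),
$$\lambda_\tau\ge x:=L+\big(\tfrac29-12\epsilon\big)M .$$

This inequality also holds when $\lambda_\tau>L+M/4$. Thus $Q\{\lambda_\tau<x\}\to0$ uniformly over charts. By Lemma 3,
$$\mathbb E_Q(x-\lambda_\tau)^+\le M\,Q\{\lambda_\tau<x\}+\mathbb E_Q(L-\lambda_\tau)^+=o(M).$$
Lemma 2 gives $\mathrm{SM}(T)^3/6\ge x-o(M)$, and $\epsilon$ is arbitrary. ∎

## Appendix D. Proof of Theorem 5: two numbers

Write $T=T_{\rm two}$, with $Y$, $m$ and $S$ as in (9).

**The state before the change.** Put $\Psi=\cosh Y+\cosh(S/2)$. The reflection terms do not contribute to $d\Psi$. Since $1\le m^2\le2+4Y$, the $\mathbb P_\infty$-drift of $\Psi$ is at most
$$1-\tfrac12\cosh Y+\tfrac14m^2-\tfrac18\cosh(S/2)\le\tfrac32+Y-\tfrac38\cosh Y-\tfrac18\Psi\le3-\tfrac18\Psi .$$
So $e^{t/8}(\Psi_t-24)$, stopped at $T$, is a supermartingale. It starts negative, and it is positive at $T$ because $\cosh4>24$. Hence
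$$\mathbb E_\infty\{\Psi_t\mid T>t\}\le24\qquad\text{for all }t. \tag{D.1}$$

**The ARL.** Under $\mathbb P_\infty$, the process $e^S-S-1$ has drift $m^2/2\le2\cosh Y\le2\Psi$ and no reflection term. By (D.1),
$$(e^b-b-1)\,\mathbb P_\infty\{T\le t\}\le48\,\mathbb E_\infty T .$$
Letting $t\to\infty$ shows that $T\in C(\gamma)$.

**The delay.** Condition on $T>\kappa$ and count time from $\kappa$. By (D.1), each moment of $Y_0$ is bounded uniformly in $\kappa$ and $b$. With $x_t=t^2/2-t+\bar W_t$, the reflection formula gives $Y_t=x_t+\max(Y_0,-\min_{s\le t}x_s)$. Thus
$$2Y_t=(t-1)^2+2\bar W_t+\zeta_t,$$
where each moment of $\zeta_t$ is bounded uniformly in $t$, $\kappa$ and $b$.

Apply $|\sqrt{r^2+v}-r-v/(2r)|\le v^2/(2r^3)$ with $r=t-1$ and $v=2\bar W_t+\zeta_t$. For $t\ge2$ this gives $\|m_t-t-\bar W_t/t\|_4\le C/t$, and so
$$\mathbb E(m_t-t)^2\le1/t+Ct^{-3/2},\qquad\|(m_t-t)^2\|_2\le C/t .$$
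For $t\le2$ these moments are bounded.

Let $\nu$ be the delay truncated at $n$, and let $D=\mathbb E\nu$. We may assume $D\ge2$. Since $\mathbb P\{\nu>t\}\le D/t$,
$$\mathbb E\int_0^\nu(m_t-t)^2dt\le\log D+C+C\int_D^\infty t^{-1}(D/t)^{1/2}dt\le\log D+C .$$
The drift of $S$ is $t^2/2-(m_t-t)^2/2$. Also $S_0\ge0$, $K'$ is nondecreasing and $S_\nu\le b$. Therefore $D^3/6\le b+\frac12\log D+C$, which implies $D^3/6\le b+\frac16\log b+C$. Let $n\to\infty$ and use $b=L+O(1)$. Theorem 3 supplies the matching lower bound. ∎
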